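# Bipartite Graphs on which the Wang-Swendsen-Kotecký Algorithm Mixes Torpidly, for All $3\le k<\Delta$

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The Wang-Swendsen-Kotecký (WSK) algorithm is a Markov chain which samples proper $k$-colorings by flipping two-colored components. Łuczak and Vigoda found bipartite graphs of maximum degree $\Delta$ on which it needs exponential time when $3\le k<\Delta/(20\log\Delta)$. We extend this to all fixed $3\le k<\Delta$. Our examples have arbitrarily large girth, and on them the algorithm needs $e^{\Omega(n)}$ steps from all but an exponentially small fraction of the initial colorings. Since the algorithm is known to mix rapidly when $k\ge\Delta+2$, this range is optimal to within two colors. We also show that the mixing time is $e^{\Omega(n)}$ on almost every $\Delta$-regular bipartite graph for all fixed $3\le k<\Delta$, with the possible exception of eight explicit pairs $(k,\Delta)$.

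Keywords: Markov chain Monte Carlo, coloring, Kempe chains, torpid mixing, random bipartite graphs

## 1 Introduction

Let $\Omega$ be the set of proper $k$-colorings of a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$. The uniform distribution on $\Omega$ is the anti-ferromagnetic Potts model at zero temperature, and it is usually sampled by running a Markov chain. We ask for which $k$ and $\Delta$ the standard cluster chain for this model can be *torpidly mixing*, that is, can take exponentially long to approach its stationary distribution.

For a coloring $\sigma$, let $G_\sigma(i,j)$ be the subgraph induced by the vertices of colors $i$ and $j$. To *flip* a component of this subgraph is to exchange $i$ and $j$ on it. The Wang-Swendsen-Kotecký (WSK) algorithm [14] has two common versions.

- *Single version* (used in [11]): pick a vertex $v$ and a color $j$ uniformly at random, and flip the component of $G_\sigma(\sigma(v),j)$ which contains $v$.
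- *Parallel version*: pick two colors $i,j$ uniformly at random, and flip each component of $G_\sigma(i,j)$ independently with probability $1/2$.

Both are ergodic on every bipartite graph [2, 5], and our results hold for both.

Łuczak and Vigoda [11] used random regular bipartite graphs to show that the WSK algorithm can be torpidly mixing when $3\le k<\Delta/(20\log\Delta)$. We know of no unconditional improvement of this range for bipartite graphs. In the other direction, Mizgerd [12], who also reports an independent proof by Shi and Shao, showed that the Glauber dynamics is rapidly mixing whenever $k\ge\Delta+2$. By the comparison noted in [11], the WSK algorithm is then rapidly mixing as well.

Two recent papers treat the range $3\le k<\Delta$. Li, Liu, Wang and Yang [10] proved torpid mixing on random $\Delta$-regular bipartite graphs for chains which recolor only a small fraction of the vertices in each step. Their bottleneck separates phases that differ by a permutation of the colors, so it does not apply to the WSK algorithm, which can flip a giant component. Galanis, Guo, He, Štefankovič and Vigoda [6] proved that approximately counting $k$-colorings of bipartite graphs is NP-hard in this range. That excludes polynomial mixing in the worst case provided $\mathrm{NP}\ne\mathrm{RP}$. The hardness does not extend to random regular bipartite graphs, where approximate counting takes polynomial time [10].

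Our first result is an unconditional exponential bound in the whole range.

**THEOREM 1.1**
*Let $3\le k<\Delta$. There is $c=c(k,\Delta)>0$ such that, for every fixed $g$ and all sufficiently large $n$, some bipartite graph with $n$ vertices, maximum degree $\Delta$ and girth at least $g$ has the following property. From all but a fraction $e^{-cn}$ of the initial $k$-colorings, the WSK algorithm stays at total variation distance at least $1/5$ from the uniform distribution for $e^{cn}$ steps. In particular, its mixing time is at least $e^{cn}$.*

These graphs are irregular. Our second result returns to random regular graphs.

**THEOREM 1.2**
*Let $3\le k<\Delta$, and suppose that $(k,\Delta)$ is not one of the eight pairs*
$$(3,4),\qquad (4,5),\ (4,6),\ \dots,\ (4,10),\qquad (6,7).$$
*There is $c=c(k,\Delta)>0$ such that, with probability tending to one, the WSK algorithm has mixing time at least $e^{cn}$ on a uniformly random $\Delta$-regular bipartite graph with $n/2$ vertices on each side.*

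In both proofs we find a bottleneck which is invariant under permutations of the colors. For Theorem 1.1 we add random edges between two sides of unequal size and stop at a discontinuous phase transition. Gore and Jerrum [8] showed that such a transition slows down the Swendsen-Wang algorithm, and a similar lopsided random graph serves as a gadget in [6]. For Theorem 1.2 we compare a phase in which the left side favors $\lfloor (k-1)/2\rfloor$ colors with its mirror image.

The description of phases by the first moment and tree recursions follows Galanis, Štefankovič and Vigoda [7]. Controlling cluster moves through the components of a planted graph follows Coja-Oghlan et al. [3]. In place of a second moment calculation we use an inequality of Ruozzi [13] and a localized form of an argument from [4, 5].

## 2 Background

Both versions of the algorithm have a symmetric transition matrix $P$, so the uniform distribution $\pi$ on $\Omega$ is stationary. The *mixing time* $\tau$ is the least $t$ such that $P^t(\sigma,\cdot)$ is within total variation distance $1/(2e)$ of $\pi$ for every $\sigma$. The *conductance* of a non-empty set $S\subseteq\Omega$ is
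$$\Phi_S=\frac1{|S|}\sum_{\sigma\in S}P(\sigma,\Omega\setminus S).$$
A chain started uniformly in $S$ leaves $S$ within $t$ steps with probability at most $t\Phi_S$. Hence
$$\tau\ge \frac1{4\Phi_S}\qquad\text{whenever } 0<|S|\le|\Omega|/2. \tag{1}$$

A *Kempe move* $K$ consists of two colors $i,j$ and a rule which selects, for each $W\subseteq V$, some components of $G[W]$. The coloring $K\sigma$ is obtained by flipping the components selected for $W=\sigma^{-1}(\{i,j\})$. Flipping does not change $W$, so $K$ is an involution of $\Omega$.

**LEMMA 2.1**
*If every Kempe move sends at most $M$ elements of $S$ outside $S$, then $\Phi_S\le kM/|S|$.*

*Proof.* In the single version, each choice of $v$ and $j$ applies one of at most $k$ Kempe moves, according to the value of $\sigma(v)$. The parallel version is an average of Kempe moves: choose a uniformly random subset of $V$, and select the components whose least vertex belongs to it. □

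From now on all graphs are bipartite, with left side $V_1$ and right side $V_2$. Multiple edges are allowed unless the graph is called simple. Some lemmas are needed for palettes smaller than $[k]$, and we state them for $q\ge2$ colors. The next argument is that of Ferreira and Sokal [5] and Csikvári and Lin [4].

**LEMMA 2.2**
*Let $u\in V_1$ and $v\in V_2$, and let $T\subseteq T'$ be sets of proper $q$-colorings. Suppose that flipping a two-colored component containing $u$ always takes an element of $T$ into $T'$. Then at least $(1-1/q)|T|$ elements of $T'$ give $u$ and $v$ different colors.*

*Proof.* Let $M$ be the number of such elements. Take $\sigma\in T$ with $\sigma(u)=\sigma(v)=i$, and a color $j\ne i$. Every path from $u$ to $v$ has odd length, so $u$ and $v$ lie in different components of $G_\sigma(i,j)$. Flipping the component of $u$ gives a coloring counted by $M$, from which $\sigma$ and $j$ can be recovered. Thus $|T|\le M+M/(q-1)$. □

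Adding edges one at a time gives the inequality of [4]: a bipartite graph with $n$ vertices and $m$ edges has at least
$$Z_q(n,m):=q^n(1-1/q)^m \tag{2}$$
proper $q$-colorings. With $0^0=1$, this is also true for $q=1$.

We write $H$ for entropy. Ruozzi proved that the Bethe approximation is a lower bound for every binary log-supermodular model. We need the case of pair interactions.

**THEOREM 2.3** (Ruozzi [13])
*Give the vertices of a simple graph weights $\phi_v:\{0,1\}\to(0,\infty)$, and its edges weights $\psi_e:\{0,1\}^2\to[0,\infty)$ with $\psi_e(0,0)\psi_e(1,1)\ge\psi_e(0,1)\psi_e(1,0)$. Let $\nu_v$ be distributions on $\{0,1\}$, and for each edge $e=vw$ let $\nu_e$ be a coupling of $\nu_v$ and $\nu_w$. Then*
$$\log\sum_{\omega\in\{0,1\}^V}\prod_v\phi_v(\omega_v)\prod_{e=vw}\psi_e(\omega_v,\omega_w)\ \ge\ \sum_e\big(H(\nu_e)+\mathbb E_{\nu_e}\log\psi_e\big)+\sum_v\big(\mathbb E_{\nu_v}\log\phi_v-(\deg v-1)H(\nu_v)\big).$$

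Finally, we describe our random graphs. Put $d=\Delta-1$, and let $|V_1|=n_1$, $|V_2|=n_2$ and $n=n_1+n_2$. Give each vertex $\Delta$ *points*, and order the points of each side uniformly at random. The graph $G_m=G(n_1,n_2,m)$ joins the $j$th left point to the $j$th right point for each $j\le m$. The remaining points are *free*. Thus $G_1\subset G_2\subset\cdots$. The *densities* of $G_m$ are
$$p=(p_1,p_2)=\Big(\frac m{\Delta n_1},\frac m{\Delta n_2}\Big).$$
They will always stay in a compact subset of $(0,1]^2$, so that $n_1,n_2,m=\Theta(n)$. We use three standard facts about configuration models (see, e.g., [1, 9, 15]).

(R1) The ball of any fixed radius around a random vertex converges in distribution to the corresponding ball in a Galton-Watson tree $\mathcal T(p)$. The root of this tree lies on side $i$ with probability $n_i/n$, and then has $\mathrm{Bin}(\Delta,p_i)$ children. The sides alternate, and every other vertex on side $i$ has $\mathrm{Bin}(d,p_i)$ children.

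(R2) The average over all vertices of a bounded function of such a ball is within any fixed $\varepsilon>0$ of its mean with probability $1-e^{-\Omega(n)}$.

(R3) For fixed $g$, the probability that $G_m$ is simple and has girth at least $g$ is bounded away from zero. If $p=(1,1)$, then $G_m$ conditioned on being simple is a uniformly random $\Delta$-regular bipartite graph.

Throughout, $k$ and $\Delta$ are fixed, $n$ is large, and "w.h.p." means with probability tending to one.

## 3 Proofs

We first prove five lemmas which are used for both theorems. The first is a sprinkling argument of the kind used in [1].

**LEMMA 3.1**
*Let $\varepsilon>0$, and let $p$ range over a compact subset of $(0,1)^2$. With probability $1-e^{-\Omega(n)}$, uniformly in $p$, the graph $G_m$ has at most one component with more than $\varepsilon n$ vertices. If $d^2p_1p_2<1$ on the compact set, then with such probability it has none.*

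*Proof.* By compactness we may assume that the densities converge, say to $p$. Let $\theta=\theta(p)$ be the probability that $\mathcal T(p)$ is infinite. It is continuous in $p$, and it vanishes if $d^2p_1p_2<1$. The vertex counts below hold with probability $1-e^{-\Omega(n)}$, by (R1) and (R2).

For every sufficiently large constant $L$, at most $(\theta+\varepsilon/10)n$ vertices lie in components of $G_m$ of size at least $L$. This proves the second assertion.

For the first, choose $\eta>0$ with $\theta((1-\eta)p)\ge\theta-\varepsilon/10$, and put $m'=\lfloor(1-\eta)m\rfloor$. Call a vertex *open* if in $G_{m'}$ there are free points of both sides within distance $R$ of it. When the limiting tree is infinite, it almost surely has vertices of degree less than $\Delta$ on both sides. We can therefore choose $R$, independently of $L$, so that at least $(\theta-3\varepsilon/10)n$ vertices are open and lie in components of $G_{m'}$ of size at least $L$. Every component of $G_m$ with more than $\varepsilon n$ vertices then contains at least $\varepsilon n/2$ of these vertices.

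Suppose that there are two such components, and put $\gamma=\varepsilon/(2\Delta^{R+1})$. Then the components of $G_{m'}$ of size at least $L$ can be divided into two families, each with at least $\gamma n$ free points on each side, which are not joined by any of the $m-m'$ new edges.

Fix $G_{m'}$ and a division in which both families have this many free points. Each of the first $\min(m-m',\lfloor\gamma n/2\rfloor)$ new edges joins the two families with conditional probability at least $(\gamma/2\Delta)^2$. So the probability that none does is at most $e^{-cn}$, where $c>0$ does not depend on $L$. There are at most $2^{n/L}$ divisions, and it remains to take $L$ large. □

The *profile* of a proper $q$-coloring $\sigma$ is $z(\sigma)=(\alpha,\beta,Q)$. Here $\alpha$ and $\beta$ are the color frequencies on $V_1$ and $V_2$, and $Q_{ij}$ is the fraction of edges with left color $i$ and right color $j$. Distances between profiles are measured in the maximum norm. Given a target $z^*$, let $\operatorname{dist}(\sigma)$ be the least distance from $z(\sigma)$ to an image of $z^*$ under a permutation of the colors.

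Given $\delta>0$, fix a constant $\varepsilon>0$ such that recoloring at most $\varepsilon n$ vertices changes the profile by at most $\delta/2$. Call a component *large* if it has more than $\varepsilon n$ vertices. Define
$$S=S(z^*,\delta)=\{\sigma:\operatorname{dist}(\sigma)\le\delta\},\qquad S^\circ=\{\sigma:\operatorname{dist}(\sigma)<\delta/2\}.$$
Let $S'$ consist of those $\sigma\in S$ for which either $\sigma\notin S^\circ$, or some $G_\sigma(i,j)$ has two large components.

**LEMMA 3.2**
*For every Kempe move $K$, at most $(n+1)|S'|$ colorings $\sigma\in S$ have $K\sigma\notin S^\circ$.*

*Proof.* Change the rule of $K$ as follows: whenever it selects a large component, select the complementary family of components instead. This alters $K\sigma$ only by a global transposition of two colors, and so does not alter $\operatorname{dist}(K\sigma)$. For $\sigma\in S\setminus S'$, no selected component is now large.

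Order the selected components by their least vertices. Let $K_t$ flip the first $t$ of them, or all of them if there are fewer. Each $K_t$ is a Kempe move, and hence a bijection.

Suppose that $\sigma\in S\setminus S'$ and $K\sigma\notin S^\circ$. For the least $t$ with $K_t\sigma\notin S^\circ$ we have $\delta/2\le\operatorname{dist}(K_t\sigma)\le\delta$, so $K_t\sigma\in S'$. There are at most $|S'|$ such $\sigma$ for each $t=1,\dots,n$. □

Next we bound $|S'|$ in $G_m$. Let $\alpha',\beta'$ be the marginals of $Q$, and let $\alpha'',\beta''$ be the color frequencies on the free points. Thus $\alpha=p_1\alpha'+(1-p_1)\alpha''$, and similarly for $\beta$.

There are at most $e^{n_1H(\alpha)+n_2H(\beta)}$ maps $V\to[q]$ with frequencies $\alpha,\beta$. For each of them, the colors of the ordered points form two independent uniformly random words with these frequencies. Counting the pairs of words which produce $Q$, we find
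$$\mathbb E\,|\{\sigma:z(\sigma)=z\}|\le n^{O(1)}e^{nF(z)}, \tag{3}$$
where
$$nF(z)=mH(Q)+(\Delta n_1-m)H(\alpha'')+(\Delta n_2-m)H(\beta'')-dn_1H(\alpha)-dn_2H(\beta).$$
The terms with $\alpha''$ and $\beta''$ are absent when $p=(1,1)$. There are only $n^{O(1)}$ possible profiles.

Let $Q^*$ be a distribution whose support is the set of all ordered pairs of distinct colors, and let $\alpha^*,\beta^*$ be its marginals. Let $\rho$ be its *maximal correlation*, that is, the largest correlation between a function of the left color and a function of the right color. We call $z^*=(\alpha^*,\beta^*,Q^*)$ *stable* for $p$ if:

(A) either $p\in(0,1)^2$ and $Q^*$ is uniform, or $p=(1,1)$, $q\ge3$ and $Q^*_{ij}\propto(\alpha^*_i\beta^*_j)^{d/\Delta}$ for $i\ne j$;

(B) $d^2p_1p_2\rho^2<1$;

(C) every two colors can be ordered as $(i,j)$ so that $d^2p_1p_2(Q^*_{ij})^2/(\alpha_i^*\beta_j^*)<1$.

Write $z^{\rm u}$ for the profile with $Q^*$ uniform. It has $\rho=1/(q-1)$ and $e^{nF(z^{\rm u})}=Z_q(n,m)$. It is stable for $p\in(0,1)^2$ exactly when
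$$d^2p_1p_2<(q-1)^2. \tag{4}$$

**LEMMA 3.3**
*Let $p=(1,1)$, or let $p$ range over a compact subset of $(0,1)^2$, and suppose that $z^*$ is stable for these $p$. For every sufficiently small $\delta>0$ there is $c>0$ such that*
$$\mathbb E|S|\le n^{O(1)}e^{nF(z^*)}\qquad\text{and}\qquad\mathbb E|S'|\le e^{n(F(z^*)-c)}.$$

*Proof.* Condition (A) makes $z^*$ a critical point of $F$. In the first case every entropy in $F$ is at its maximum. In the second, (A) is the Lagrange condition for $\Delta H(Q)-dH(\alpha)-dH(\beta)$.

Write $Q=Q^*(1+\zeta)$, $\alpha''=\alpha^*(1+\xi_1)$ and $\beta''=\beta^*(1+\xi_2)$, where $\zeta,\xi_1,\xi_2$ have mean zero in $L^2(Q^*)$. Let $\zeta_1$ and $\zeta_2$ be the conditional expectations of $\zeta$ given the left and the right color. The second order term of $nF$ is $-1/2$ times
$$m\|\zeta\|^2+\sum_{h=1,2}n_h\Big(\Delta(1-p_h)\|\xi_h\|^2-d\,\|p_h\zeta_h+(1-p_h)\xi_h\|^2\Big). \tag{5}$$
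Put $r_h=dp_h/(1+dp_h)$. If $p_h<1$, the $h$th summand is strictly convex in $\xi_h$, and its minimum, attained at $\xi_h=r_h\zeta_h$, is $-mr_h\|\zeta_h\|^2$. If $p_h=1$, then $\xi_h$ is absent and the summand has this same value.

Let $s^2=r_1\|\zeta_1\|^2+r_2\|\zeta_2\|^2$. Condition (B) says that $\rho^2r_1r_2<(1-r_1)(1-r_2)$. So, if $s>0$,
$$\|r_1\zeta_1+r_2\zeta_2\|^2\le r_1^2\|\zeta_1\|^2+r_2^2\|\zeta_2\|^2+2\rho r_1r_2\|\zeta_1\|\|\zeta_2\|<s^2 .$$
Hence $s^2=\langle\zeta,r_1\zeta_1+r_2\zeta_2\rangle<s\|\zeta\|$. Thus $s<\|\zeta\|$ whenever $\zeta\neq0$, and (5) is positive definite.

By compactness, $F(z)\le F(z^*)-c'\|z-z^*\|^2$ in a fixed neighborhood of $z^*$, for some $c'>0$. Since $F$ is invariant under permutations of the colors, (3) now gives the required bounds for $\mathbb E|S|$ and $\mathbb E|S\setminus S^\circ|$.

Now fix a map $\sigma:V\to[q]$, and condition on its being a proper coloring with a given profile $z$ within $\delta$ of $z^*$. By symmetry among the points of each color, the subgraph between the left vertices of color $i$ and the right vertices of color $j$ is distributed as $G(\alpha_in_1,\beta_jn_2,Q_{ij}m)$. Its densities are $p_1Q_{ij}/\alpha_i$ and $p_2Q_{ij}/\beta_j$, and for small $\delta$ they stay in a compact subset of $(0,1)$.

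The graph $G_\sigma(i,j)$ is the disjoint union of two such subgraphs. By (C), one of them falls under the second assertion of Lemma 3.1, while the first assertion applies to the other. So $G_\sigma(i,j)$ has two large components with conditional probability $e^{-\Omega(n)}$. Summing over $\sigma$, $z$, $i$ and $j$ completes the proof. □

An upper bound on $|S'|$ is useful only together with a lower bound on $|S|$. For the uniform profile we obtain one by following the graph process. A subscript $j$ indicates that a set of $q$-colorings is taken in $G_j$.

**LEMMA 3.4**
*Let the densities of $G_m$ range over a compact subset of $(0,1)^2$ on which (4) holds. Let $z^*=z^{\rm u}$ and $m_0=\lceil m/\Delta\rceil$. For every sufficiently small $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cn}$:*

(i) $|S'_j|\le e^{-cn}Z_q(n,j)$ *for* $m_0\le j\le m$;

(ii) $|S_{j+1}|\ge(1-1/q)\big(|S_j|-e^{-cn}Z_q(n,j)\big)$ *for* $m_0\le j<m$;

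(iii) $|S_{m_0}|\ge\frac34|\Omega_{m_0}|$;

(iv) $|S_m|\ge\frac12Z_q(n,m)$.

*Proof.* The densities of all these graphs lie in one compact set on which (4) holds. So (i) follows from Lemma 3.3 and Markov's inequality.

For (ii), let $uv$ be the next edge. Let $T$ consist of those $\sigma\in S_j^\circ$ which remain in $S_j^\circ$ whenever a two-colored component containing $u$ is flipped. Lemma 3.2 gives $|T|\ge|S_j|-q^2(n+1)|S_j'|$. By Lemma 2.2, at least $(1-1/q)|T|$ elements of $S_j^\circ$ are proper on $uv$. One edge changes the profile by $O(1/n)$, so these colorings belong to $S_{j+1}$. This gives (ii) after decreasing $c$.

For any fixed $\varepsilon'>0$, Lemma 3.1 shows that with probability $1-e^{-\Omega(n)}$ no component of $G_{m_0}$ has more than $\varepsilon'n$ vertices. In a uniformly random coloring of such a graph the components are colored independently, and the distribution is symmetric in the colors. So the profile has mean $z^{\rm u}$, and each of its coordinates has variance $O(\varepsilon')$. For small $\varepsilon'$, Chebyshev's inequality gives (iii).

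By (iii) and (2), the ratio $|S_j|/Z_q(n,j)$ is at least $3/4$ at $j=m_0$. By (ii), it drops by at most $e^{-cn}$ in each step. This proves (iv). □

Our last general lemma provides colorings with a non-uniform profile. Split $[k]$ into non-empty sets $A$ and $B$ of sizes $a$ and $b$. For $U\subseteq V$, let $e(U)$ be the number of edges inside $U$, and put
$$w(U)=Z_a\big(|U|,e(U)\big)\,Z_b\big(n-|U|,e(V\setminus U)\big).$$
Coloring $U$ from $A$ and $V\setminus U$ from $B$, we see from (2) that
$$|\Omega|\ge\sum_Uw(U). \tag{6}$$
Call a distribution on colors, or on pairs of distinct colors, *blockwise* if it is invariant under the permutations of $[k]$ which preserve $A$.

**LEMMA 3.5**
*Let $G$ be simple. Suppose that each vertex $v$ carries a blockwise distribution $\nu_v$ on colors, and that each edge $e=vw$ carries a blockwise distribution $\nu_e$ on pairs of distinct colors with marginals $\nu_v$ and $\nu_w$. Then, for every $\lambda\ge0$,*
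$$\log\sum_Uw(U)e^{\lambda|U\cap V_1|}\ge\sum_eH(\nu_e)-\sum_v(\deg v-1)H(\nu_v)+\lambda\sum_{v\in V_1}\nu_v(A).$$

*Proof.* Give spin $1$ to the vertices of $V_1\cap U$ and $V_2\setminus U$, and spin $0$ to the others. The sum becomes a binary partition function with edge weights
$$\psi(0,0)=\psi(1,1)=1,\qquad\psi(1,0)=1-1/a,\qquad\psi(0,1)=1-1/b.$$
A vertex has weight $a$ in $U$ and $b$ outside $U$, with an extra factor $e^\lambda$ in $U\cap V_1$.

Apply Theorem 2.3 to the distributions $\bar\nu$ which record only membership in $A$. Put $g_v=\nu_v(A)\log a+\nu_v(B)\log b$. Then
$$H(\nu_v)=H(\bar\nu_v)+g_v,\qquad H(\nu_{vw})=H(\bar\nu_{vw})+\mathbb E_{\bar\nu_{vw}}\log\psi+g_v+g_w,$$
and these identities turn the bound of Theorem 2.3 into the stated one. □

We turn to Theorem 1.1. The key point is that, when the sides have unequal sizes, the uniform profile stops being dominant before it stops being stable.

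**LEMMA 3.6**
*Let $k\ge3$, and let the densities of $G_m$ converge to $(p_1,p_2)$, where $0<p_2<p_1<1$ and $d^2p_1p_2=(k-1)^2$. There is $\gamma>0$ such that w.h.p. either $G_m$ is not simple, or it has at least $e^{\gamma n}Z_k(n,m)$ proper $k$-colorings.*

*Proof.* Take $A=\{1\}$ and $\rho=1/(k-1)$. Put $f(1)=k-1$, and $f(i)=-1$ for $i\neq1$. For a uniformly random color, $f$ has mean zero, second moment $M_2=k-1$, and third moment $M_3=(k-1)(k-2)>0$. For a uniformly random pair $(i,j)$ of distinct colors, $\mathbb E[f(j)\mid i]=-\rho f(i)$.

Let $s_v=1$ on $V_1$ and $s_v=-1$ on $V_2$. Suppose that we are given numbers $x_v\in[0,\eta_0]$, where $\eta_0=\eta_0(k)>0$ is small. For adjacent $v,w$ put $y_{vw}=(x_v-\rho x_w)/(1-\rho^2)$, so that $x_v=y_{vw}+\rho y_{wv}$. Define
$$\nu_v(i)=\frac{1+s_vx_vf(i)}k,\qquad \nu_{vw}(i,j)=\frac{1+s_vy_{vw}f(i)+s_wy_{wv}f(j)}{k(k-1)}\quad(i\ne j).$$
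These distributions satisfy the hypotheses of Lemma 3.5. Let $D_v$ and $D_e$ be their relative entropies with respect to the uniform distributions. By (6) and Lemma 3.5 with $\lambda=0$, a simple graph satisfies
$$\log\frac{|\Omega|}{Z_k(n,m)}\ge\sum_v(\deg v-1)D_v-\sum_eD_e. \tag{7}$$

The expansion $(1+\zeta)\log(1+\zeta)=\zeta+\zeta^2/2-\zeta^3/6+O(\zeta^4)$ gives
$$D_v=\frac{M_2}2x_v^2-s_v\frac{M_3}6x_v^3+O(x_v^4),$$
$$D_e=\sum_{(v,w)}\Big(\frac{M_2}2x_vy_{vw}-s_v\frac{M_3}6\big(y_{vw}^3+3\rho y_{vw}^2y_{wv}\big)+O(x_v^4)\Big),$$
where $(v,w)$ runs over the two orientations of $e$.

For a fixed $v$, write $h_w=\rho y_{wv}=x_v-y_{vw}$. Then $y_{vw}^3+3\rho y_{vw}^2y_{wv}=x_v^3-3x_vh_w^2+2h_w^3$. So, for a constant $C=C(k,\Delta)$, the right side of (7) is at least $\sum_v\Xi_v$, where
$$\Xi_v=\frac{M_2}2x_v\Big(\sum_wh_w-x_v\Big)+s_v\frac{M_3}6\Big(x_v^3-3x_v\sum_wh_w^2+2\sum_wh_w^3\Big)-Cx_v^4$$
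and the sums are over the neighbors of $v$. If $x_v=\sum_wh_w$, then Newton's identity reduces this to
$$\Xi_v=s_vM_3\,e_3\big((h_w)_w\big)-Cx_v^4, \tag{8}$$
where $e_3$ is the third elementary symmetric polynomial.

We first choose the numbers $x_v$ on the tree $\mathcal T(p)$, whose root we call $o$. Give each vertex $u$ on side $i$ the weight $\mu(u)=\sqrt{p_i}$. For adjacent $v,w$ put
$$X_v^{(r)}=\rho^r\sum_{u}\mu(u),\qquad Y_{wv}^{(r)}=\rho^r\sum_{u}\mu(u).$$
The first sum is over the vertices at distance $r$ from $v$. The second is over the vertices at distance $r$ from $w$ which are closer to $w$ than to $v$.

Let $w$ be a child of $v$. Since $\rho dp_1\sqrt{p_2}=\sqrt{p_1}$ and $\rho dp_2\sqrt{p_1}=\sqrt{p_2}$, the sequence $Y^{(r)}_{wv}$ is a martingale with mean $\mu(w)$. Let $N_r$ be the number of descendants of $w$ at distance $r$, so that $\mathbb EN_r=O(\rho^{-r})$. Given the past, the next increment is $\rho^{r+1}$ times a sum of $N_r$ independent bounded centered variables. Its second moment is therefore $O(\rho^r)$. Hence the martingale is bounded in $L^2$, and $\mathbb EN_r^2=O(\rho^{-2r})$. The fourth moment of the increment is then $O(\rho^{4r}\mathbb EN_r^2)=O(\rho^{2r})$, so the martingale converges in $L^4$.

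We have $X_v^{(r)}=\rho\sum_wY^{(r-1)}_{wv}$ and $Y_{vw}^{(r)}=\rho\sum_{w'\ne w}Y_{w'v}^{(r-1)}$. So, at the root and its neighbors, these quantities have limits in $L^4$, which satisfy
$$X_v=\rho\sum_{w'}Y_{w'v}=Y_{vw}+\rho Y_{wv}.$$

Evaluate the polynomial $\Xi_o$ at $x=tX$, where $t>0$. Then $h_w=t\rho Y_{wo}$, and (8) applies. Given the side and degree of the root, the variables $Y_{wo}$ are independent. The root lies on side $1$ with probability $p_2/(p_1+p_2)$. Therefore $\mathbb E\,\Xi_o=c_0t^3+O(t^4)$, where
$$c_0=M_3\binom\Delta3\rho^3\,\frac{p_2\,p_1^3\,p_2^{3/2}-p_1\,p_2^3\,p_1^{3/2}}{p_1+p_2}
=M_3\binom\Delta3\rho^3\,\frac{(p_1p_2)^{5/2}\big(\sqrt{p_1}-\sqrt{p_2}\big)}{p_1+p_2}>0 .$$

Now replace $tX_v$ by $\min(tX_v,\eta_0)$. Let $X^*$ be the maximum of $X$ over the root and its neighbors. The replacement matters only when $tX^*>\eta_0$, and then both values of $\Xi_o$ are $O((tX^*)^4)$. So we still have $\mathbb E\,\Xi_o=c_0t^3+O(t^4)$, and we fix $t$ for which this is positive. By bounded convergence we can then fix $r$ such that $\mathbb E\,\Xi_o>0$ for the choice
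$$x_v=\min\big(tX_v^{(r)},\eta_0\big).$$

This formula also makes sense in $G_m$, where it makes $\Xi_v$ a bounded function of the ball of radius $r+1$ around $v$. By (R1) and (R2), w.h.p. $\sum_v\Xi_v\ge\gamma n$ with $\gamma=\frac12\mathbb E\,\Xi_o$. The lemma follows from (7). □

**Proof of Theorem 1.1:** Since $d>k-1$, there are $p_1,p_2$ as in Lemma 3.6. Put
$$n_1=\Big\lfloor\frac{np_2}{p_1+p_2}\Big\rfloor,\qquad n_2=n-n_1,\qquad m^*=\lfloor\Delta p_1n_1\rfloor,$$
and let $\gamma$ be given by that lemma for $G_{m^*}$. Let $m=\lfloor(1-\eta)m^*\rfloor$, where the constant $\eta>0$ is so small that $Z_k(n,m)\le e^{\gamma n/2}Z_k(n,m^*)$. The limiting densities of $G_m$ satisfy (4) with $q=k$. Take $z^*=z^{\rm u}$ and a small $\delta$.

By (R1)–(R3), Lemmas 3.3, 3.4 and 3.6, and Markov's inequality, the following hold simultaneously with positive probability:

- $G_{m^*}$ is simple and has girth at least $g$, and $G_{m_0}$ has a vertex of degree $\Delta$;
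- the conclusions of Lemma 3.4 hold;
- $|S_m|\le n^{O(1)}Z_k(n,m)$, whereas $|\Omega_m|\ge|\Omega_{m^*}|\ge e^{\gamma n/2}Z_k(n,m)$.

Fix such an outcome. The ratio $|S_j|/|\Omega_j|$ is at least $3/4$ at $j=m_0$, and it is $o(1)$ at $j=m$. Let $j>m_0$ be the first index at which it is at most $1/2$. Lemma 3.4(ii), together with (2) and $|\Omega_j|\le|\Omega_{j-1}|$, gives
$$\frac12\ge\frac{|S_j|}{|\Omega_j|}\ge\Big(1-\frac1k\Big)\Big(\frac12-o(1)\Big)\ge\frac14 .$$

The required graph is $G_j$. By Lemma 3.4(i) and (2), $|S_j'|\le e^{-\Omega(n)}|\Omega_j|$. So Lemmas 2.1 and 3.2 give $\Phi_{S_j}\le e^{-3cn}$ for some $c=c(k,\Delta)>0$.

In any one step, the stationary chain crosses between $S_j$ and its complement with probability $2\pi(S_j)\Phi_{S_j}\le e^{-3cn}$. By Markov's inequality, for all but a fraction $20e^{-2cn}\le e^{-cn}$ of the initial colorings, the probability of a crossing within $e^{cn}$ steps is at most $1/20$. Both $S_j$ and its complement have measure at least $1/4$. From such an initial coloring, the distance to $\pi$ therefore stays at least $1/4-1/20=1/5$. □

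For Theorem 1.2 we take $n_1=n_2=n/2$ and $p=(1,1)$. Every profile is now determined by $Q$, and
$$2F(z)=\Delta H(Q)-dH(\alpha)-dH(\beta).$$
Let $a=\lfloor(k-1)/2\rfloor$ and $b=k-a$, so that $b-a\in\{1,2\}$. Consider distributions $Q_{ij}\propto L_iR_j$ on pairs of distinct colors, where
$$L_i=\begin{cases}x,&i\in A,\\1,&i\in B,\end{cases}\qquad\quad R_j=\begin{cases}1,&j\in A,\\y,&j\in B.\end{cases}$$
A blockwise $Q$ of full support satisfies the Lagrange condition in (A) exactly when it has this form, with $x,y>0$ satisfying
$$x=u^d,\quad y=v^d,\qquad\text{where}\quad u=\frac{a-1+by}{a+(b-1)y},\quad v=\frac{ax+b-1}{(a-1)x+b}. \tag{9}$$

We count the solutions by the usual argument for two-spin systems. Let $T$ be the map $x\mapsto y\mapsto x$ given by (9). It is increasing and bounded, with $T(0)>0$, $T(1)=1$ and $T'(1)=d^2/(k-1)^2>1$. So it has a fixed point on each side of $1$.

As a composition of Möbius maps and $d$th powers, $T$ has negative Schwarzian derivative. Hence $(T')^{-1/2}$ is strictly convex, $T'=1$ at no more than two points, and $T$ has exactly three fixed points. From now on $(x,y)$ denotes the solution of (9) with $x,y>1$. The other two are $(1,1)$ and $(1/y,1/x)$. Moreover,
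$$\text{for }x_0>1,\qquad T(x_0)>x_0\iff x_0<x. \tag{10}$$

Let $z^*=(\alpha^*,\beta^*,Q^*)$ be the profile given by $(x,y)$. The solution $(1/y,1/x)$ gives its mirror image $\bar z$, in which the two sides are exchanged. For $i\in A$ and $j\in B$ we have
$$\alpha_i^*/\alpha_j^*=u^\Delta>1,\qquad\beta_j^*/\beta_i^*=v^\Delta>1. \tag{11}$$
The stability of $z^*$ is governed by the numbers
$$\kappa_A=\frac{d^2x}{(a-1+by)((a-1)x+b)},\qquad\kappa_B=\frac{d^2y}{(a+(b-1)y)(ax+b-1)}.$$

**LEMMA 3.7**
*If $(k,\Delta)$ is as in Theorem 1.2, then $\kappa_A<\kappa_B<1$, and $z^*$ is stable.*

*Proof.* Put $x=e^{2s}$ and $y=e^{2t}$. Then (9) becomes
$$\coth\frac sd=(k-1)\coth t+(b-a),\qquad\coth\frac td=(k-1)\coth s-(b-a). \tag{12}$$
The function $\coth(r/d)+(k-1)\coth r$ is decreasing, so (12) implies $t>s$. Let
$$\ell(r)=\log\frac{\sinh r}r=\sum_{j\ge1}\log\Big(1+\frac{r^2}{\pi^2j^2}\Big).$$
This function vanishes at $0$, is convex in $r$, and is concave in $r^2$. So $\ell(r)/r$ increases and $\ell(r)/r^2$ decreases.

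By (9),
$$\kappa_B=d^2\,\frac{u-1}{x-1}\cdot\frac{1-1/v}{1-1/y},\qquad\kappa_A=d^2\,\frac{1-1/u}{1-1/x}\cdot\frac{v-1}{y-1}.$$
Hence
$$\log\kappa_B=(1-1/d)(t-s)-\ell(s)+\ell(s/d)-\ell(t)+\ell(t/d),$$
and $\log\kappa_A$ is the same expression with $s-t$ in place of $t-s$. Thus $\kappa_A<\kappa_B$. We show that $\kappa_B<1$ in four cases.

*Case 1: $k=5$ or $k\ge7$.* Let
$$\Theta=\frac{t\coth s-s\coth t}{s+t}.$$
Applying $1/r<\coth r<1/r+r/3$ to the left sides of (12), we get
$$(k-1)t\coth s-(b-a)t-\frac{t^2}{3d}<d<(k-1)s\coth t+(b-a)s .$$
So $(k-1)\Theta<b-a+t/(3d)$. Also $e^{2t/d}=v<a/(a-1)$. For odd $k\ge5$ this gives $\Theta<(1+\frac16\log2)/4$, and for even $k\ge8$ it gives $\Theta<(2+\frac16\log\frac32)/7$. In both cases
$$\Theta<0.296. \tag{13}$$

Suppose that $\kappa_B\ge1$, and let $M=(s+t)/2$. Since $\ell(r/d)\le\ell(r)/d$, we obtain $t-s\ge\ell(s)+\ell(t)\ge2\ell(M)$. Using $\sinh s\sinh t\le\sinh^2M$, we find
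$$\Theta=\frac{M\sinh(t-s)+\frac12(t-s)\sinh2M}{2M\sinh s\sinh t}\ge\frac{\ell(M)}M\Big(\coth M+\frac M{\sinh^2M}\Big).$$
The last factor is at least $1$. It is also at least $2/M$, because $M^2+\frac M2\sinh2M-\cosh2M+1$ has non-negative Taylor coefficients. Hence
$$\Theta\ge\max\Big(\frac{\ell(M)}M,\frac{2\ell(M)}{M^2}\Big)\ge\frac{\ell(2)}2>0.297,$$
which contradicts (13).

In the remaining cases we use (10), and write $y_0$ for the value of $y$ which (9) assigns to $x_0$.

*Case 2: $k=3$ and $d\ge4$.* Here $\kappa_B<d^2/(x+1)$. For $x_0=d^2-1$ we have $y_0\ge8^d$, and
$$T(x_0)=2^d(1+1/y_0)^{-d}>2^d-1\ge x_0 .$$
So $x>x_0$ and $\kappa_B<1$.

*Case 3: $k=4$ and $d\ge10$.* Here $\kappa_B<d^2/(2x)$. For $x_0=d^2/2$ we have $y_0\ge17^d$, and
$$T(x_0)=(3/2)^d\big(1+1/(2y_0)\big)^{-d}>(3/2)^d-1\ge x_0 .$$
Again $x>x_0$ and $\kappa_B<1$.

*Case 4: $k=6$ and $d\ge7$.* Here $\kappa_B=d^2/\big((2x+3)(3+2/y)\big)$. If $d\ge8$, take $x_0=(d^2-9)/6\ge55/6$. Then $y_0>1.62^8>47$, so $T(x_0)>1.32^d>x_0$. The last inequality holds at $d=8$, and $x_0$ grows by a factor of at most $72/55<1.32$ when $d$ increases by one. Thus $3(2x+3)>d^2$, and $\kappa_B<1$.

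If $d=7$, then $T(6.4)=6.432\ldots$ and $T(6.5)=6.452\ldots$. So $6.4<x\le6.5$ and $y\le(32/21)^7<19.1$. Therefore $(2x+3)(3+2/y)>15.8\,(3+2/19.1)>49$, and $\kappa_B<1$.

It remains to check stability. Condition (A) holds by (9). The quantity in (C) equals $\kappa_A$ for $i,j\in A$, equals $\kappa_B$ for $i,j\in B$, and equals $\kappa_Bv/y<\kappa_B$ for $i\in B$ and $j\in A$.

For (B), recall that $\rho^2$ is the largest eigenvalue, on functions of mean zero, of the operator which takes conditional expectations under $Q^*$ from one side to the other and back. Functions supported on $A$ with sum zero have eigenvalue $\kappa_A/d^2$, and those supported on $B$ with sum zero have eigenvalue $\kappa_B/d^2$. On functions which are constant on $A$ and on $B$, the non-trivial eigenvalue is the product of the determinants of two $2\times2$ stochastic matrices, namely
$$\frac{(k-1)y}{(a-1+by)(a+(b-1)y)}\cdot\frac{(k-1)x}{((a-1)x+b)(ax+b-1)}=\frac{(k-1)^2\kappa_A\kappa_B}{d^4}.$$
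All three eigenvalues are less than $1/d^2$. □

The profile $z^*$ need not be a global maximum of $F$. Nevertheless, the first moment gives the correct exponential order for the number of colorings near it.

**LEMMA 3.8**
*Let $(k,\Delta)$ be as in Theorem 1.2, and let $\delta,\lambda>0$. Then w.h.p. either $G_m$ is not simple, or $|S(z^*,\delta)|\ge e^{n(F(z^*)-2\lambda)}$.*

*Proof.* Write $F^*=F(z^*)$. We first show that $z^*$ and $\bar z$ are the only maximizers of $F$ among profiles with blockwise $Q$.

The possible blocks of $Q$ are $A\times B$, $B\times A$, $B\times B$ and, if $a\ge2$, $A\times A$. If one of them has mass zero, then some possible block of mass zero shares its first or second factor with a block of positive mass. Move mass $\eta$ from the latter to the former. This raises $H(Q)$ by $\eta\log(1/\eta)-O(\eta)$ and leaves one marginal unchanged. It raises the entropy of the other marginal by at most $\eta\log(1/\eta)+O(\eta)$. Since $\Delta>d$, it increases $F$ when $\eta$ is small.

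So a maximizer has full support, and comes from a solution of (9). It is not $z^{\rm u}$. Indeed, let $f\ne0$ have mean zero and be constant on $A$ and on $B$. For $\zeta(i,j)=f(i)-f(j)$, the form (5) at $z^{\rm u}$ equals $n(1+\rho)(1-d\rho)\|f\|^2$ with $\rho=1/(k-1)$, and this is negative. This leaves $z^*$ and $\bar z$, which have the same value.

We now choose a constant $\gamma>0$ which is small in terms of $k,\Delta,\delta$. The positive constants $c_1,c_2,c_3$ below do not depend on $\lambda$. Decreasing $\lambda$ only strengthens the lemma, so we may assume $\lambda<\min(c_1,c_2,c_3)$.

For a set $U$ with $w(U)>0$, classify the edges according to which of their ends lie in $U$. Let $z^U$ be the blockwise profile whose four block masses are the resulting fractions, with $U$ corresponding to $A$. The count which gave (3), combined with the entropy identities in the proof of Lemma 3.5, gives
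$$\mathbb E\sum_{U:\,z^U=z}w(U)\le n^{O(1)}e^{nF(z)}. \tag{14}$$
On the other hand, Lemma 3.5 with $\nu_e=Q^*$ shows that every simple outcome satisfies
$$\sum_Uw(U)e^{\lambda|U\cap V_1|}\ge\exp\big(nF^*+\lambda n_1\alpha^*(A)\big). \tag{15}$$

Let $\mathcal U$ and $\bar{\mathcal U}$ consist of the sets $U$ with $z^U$ within $\gamma$ of $z^*$ and of $\bar z$, respectively. By (14), the sets outside $\mathcal U\cup\bar{\mathcal U}$ contribute at most $e^{n(F^*-c_1+\lambda)}$ in expectation to the left side of (15). The sets in $\bar{\mathcal U}$ contribute at most
$$n^{O(1)}\exp\big(nF^*+\lambda n_1(\beta^*(A)+k\gamma)\big)$$
in expectation. By (11) we have $\beta^*(A)<a/k<\alpha^*(A)$. So, for small $\gamma$, both bounds are exponentially smaller than the right side of (15). Thus w.h.p., if the graph is simple,
$$\sum_{U\in\mathcal U}w(U)\ge\tfrac12e^{n(F^*-\lambda)}. \tag{16}$$

Call $U$ *good* if $G_m[U]$ has at least $\frac12Z_a(|U|,e(U))$ proper $a$-colorings with profile within $\gamma$ of uniform, and the corresponding statement holds for the $b$-colorings of $G_m[V\setminus U]$. When $a=1$ we impose no condition on $G_m[U]$, which then has no edges and exactly one coloring.

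Fix $U$, and condition on a value of $z^U$ within $\gamma$ of $z^*$. This determines $w(U)$. Each of the two induced subgraphs is then distributed as a random graph of Section 2. At $z^U=z^*$, the densities of $G_m[V\setminus U]$ are
$$\frac{(b-1)y}{a+(b-1)y}\qquad\text{and}\qquad\frac{b-1}{ax+b-1}.$$
They lie in $(0,1)$, and their product is $(b-1)^2\kappa_B/d^2$. Likewise, if $a\ge2$, the densities of $G_m[U]$ lie in $(0,1)$ and have product $(a-1)^2\kappa_A/d^2$.

By Lemma 3.7, condition (4) holds with $q=b$ and $q=a$ respectively, and for small $\gamma$ it persists for all the values of $z^U$ under consideration. By Lemma 3.4(iv), $U$ is good with conditional probability at least $1-e^{-c_2n}$. By (14), the members of $\mathcal U$ which are not good have expected total weight at most $n^{O(1)}e^{n(F^*-c_2)}$. So w.h.p. (16) remains true for the good sets alone, with $1/4$ in place of $1/2$.

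Each good $U\in\mathcal U$ yields at least $w(U)/4$ proper colorings $\sigma$ with $\sigma^{-1}(A)=U$ and with $(\alpha,\beta)$ within $2\gamma$ of $(\alpha^*,\beta^*)$. So there are at least $\frac1{16}e^{n(F^*-\lambda)}$ colorings with such color frequencies.

Finally, $\log Q^*_{ij}$ is the sum of a function of $i$ and a function of $j$. Hence $Q^*$ is the unique maximizer of entropy among distributions on pairs of distinct colors with marginals $\alpha^*,\beta^*$. By compactness, for small $\gamma$, every profile with $(\alpha,\beta)$ within $2\gamma$ of $(\alpha^*,\beta^*)$ and $\|z-z^*\|\ge\delta$ has $F(z)\le F^*-c_3$. By (3), w.h.p. these profiles account for a negligible part of the colorings just found. The others lie in $S(z^*,\delta)$. □

**Proof of Theorem 1.2:** By (11), the left marginal of $z^*$ takes its larger value on $a$ colors, and that of $\bar z$ takes its larger value on $b\ne a$ colors. So no permutation of the colors maps $z^*$ to $\bar z$. Choose $\delta$ so small that $S(z^*,\delta)$ and $S(\bar z,\delta)$ are disjoint, and that Lemma 3.3 applies to the stable profile $z^*$. Let $c$ be the constant from that lemma.

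By Markov's inequality, Lemma 3.8 with $\lambda=c/8$, and (R3), a uniformly random simple $\Delta$-regular bipartite graph w.h.p. satisfies
$$|S'|\le e^{n(F(z^*)-c/2)}\qquad\text{and}\qquad|S|\ge e^{n(F(z^*)-c/4)}$$
for $S=S(z^*,\delta)$. Lemmas 2.1 and 3.2 then give
$$\Phi_S\le k(n+1)e^{-cn/4}.$$

The distribution of the graph is symmetric in the two sides, so w.h.p. the same bounds hold for $S(\bar z,\delta)$. One of these two disjoint sets contains at most half of $\Omega$, and the theorem follows from (1). □

*Remark.* The eight pairs excluded from Theorem 1.2 enter only through Lemma 3.7. For them, solving (9) numerically gives $\kappa_B>1$, so our bottleneck is not available. We do not know whether the WSK algorithm is torpidly mixing on random regular bipartite graphs in these cases. Theorem 1.1 covers all eight, using irregular graphs.
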